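# Phaseless Beam Alignment When Every Path Has Its Own Phase: A Sharp Threshold at $(6/\pi^2)K\ln K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse bipartite graph code (SBG-Code) of Li, Fang, Duan, Chen and Li recovers the directions and magnitudes of $K$ paths from $\mathcal O(K^2)$ phaseless measurements. We observe that it still works when every path takes its own unknown phase in every time slot, and we determine how many measurements this stronger guarantee requires. Suppose there are $N\ge K\ln^3K$ beam directions and $R$ RF chains, with $RK/N\to\beta\in(0,\infty]$. For recovery to a small fixed accuracy, the sharp threshold is
$$
\frac{K\ln K}{\pi^2/6-\mathrm{Li}_2(e^{-\beta})}.
$$
A voting decoder attains it against arbitrary phases. When $N$ is polynomial in $K$, it does so at a bounded signal-to-noise ratio. Below the threshold every nonadaptive scheme fails, even with independent uniform phases, no noise and known directions. Exact recovery has a strictly larger threshold, which we also determine. The same arguments give the sharp threshold for nonadaptive cascaded group testing, namely $(6/\pi^2)K\ln K$ tests when the test size is unrestricted.

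## I. Introduction

A millimeter wave (mmWave) link relies on narrow beams, so the transmitter must locate the propagation paths before it sends data. Only $K$ of the $N$ possible directions carry a path, which allows far fewer measurements than an exhaustive scan. Two hardware effects complicate the task. The number of RF chains limits how many directions can be probed at once, and carrier frequency offset destroys the phase of each measurement.

Li et al. [1] formulated this task as the recovery of $|\boldsymbol x|$ from $|\boldsymbol{Ax}|$, where $\boldsymbol x$ is $K$-sparse and $\boldsymbol A$ has sparse rows. Their SBG-Code uses $\mathcal O(K^2)$ measurements, and Agile-Link [2] uses $\mathcal O(K\log N)$. Without the row constraint, compressive phase retrieval needs only $\mathcal O(K)$ [3], [4].

The $\mathcal O(K)$ results assume that the relative phases of the paths stay fixed during training. A frequency offset respects this assumption, because it rotates all paths together. Motion does not, because each path has its own Doppler shift. At 60 GHz and 1 m/s, the relative phase of two paths can make a full turn in 2.5 ms. The noiseless SBG-Code is unaffected by such rotations, since it relies only on measurements that contain at most one path. This raises a natural question: *how many measurements are needed if no phase relation at all survives from one slot to the next?*

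In this paper we answer the question, including the leading constant and its dependence on the number of RF chains. The order is $K\ln K$, however large $N$ is. An optimal code does not try to isolate the paths. It lets them collide with very different amplitudes and rotates the order of the amplitudes from one graph to the next. With enough RF chains, this uses about 3.42 times fewer measurements than any design that isolates every path.

Time-varying gains have been treated through second-order statistics in [5], and through on-off signaling with energy detection in [6]. The work closest to ours is in group testing. Tropical group testing [7] encodes identities in attenuation levels, and its small-error version without such levels is analyzed in [8]. In cascaded group testing [9], a test is an ordered list and reports its first defective item. McMorrow, Karamchandani and Jaggi [10] give small-error achievability bounds for that model, together with a lower bound for size-limited tests that matches up to logarithmic factors. To our knowledge, its sharp threshold was not known.

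Our construction borrows the multiple graphs of [1], the level encoding of [7], and the principle that all items should be treated evenly [11]. The combinatorial part of our converse adapts the dilution and positive correlation method of Coja-Oghlan et al. [12], which builds on [13], [14]. A further difficulty arises here. A path that is dominated in every measurement still changes the distribution of those measurements, and we must show that this leak is too small to use.

Section II gives the model, and Section III reviews existing solutions. Section IV presents the code, and Section V states the main results. Section VI treats cascaded group testing, and Section VII concludes. The proofs are in the appendices.

## II. System Model

As in [1], the paths lie on a grid of $N$ directions. Their set $S\subset[N]=\{1,\dots,N\}$ is a uniformly random $K$-subset, and its elements are called *active*. The magnitude vector $\boldsymbol z$ vanishes outside $S$ and has $z_n\in[a,b]$ on $S$, where $0<a<b$ are known constants. The receiver observes
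$$
y_t=\Big|\sum_{n\in S}A_{t,n}\,z_n\,e^{j\phi_{t,n}}+w_t\Big|,\qquad t=1,\dots,T, \tag{1}
$$
where the $w_t\sim\mathcal{CN}(0,\sigma^2)$ are independent. The model of [1] is the special case $\phi_{t,n}=\phi'_t+\phi''_n$. We say the phases are *uniform* if all $\phi_{t,n}$ are independent and uniform on $[0,2\pi)$.

The matrix $\boldsymbol A\in\mathbb C^{T\times N}$ is chosen in advance. It is *admissible* if it satisfies two constraints:

- **C1.** Every row has at most $R$ nonzero entries.
- **C2.** Every row has Euclidean norm at most one.

We put $\mathrm{snr}=K/(N\sigma^2)$. Up to a factor in $[a^2,b^2]$, this is the signal-to-noise ratio of [1].

An estimate $\hat{\boldsymbol z}$ achieves *$\varepsilon$-recovery* if its support is $S$ and $\|\hat{\boldsymbol z}-\boldsymbol z\|_\infty\le\varepsilon$. It achieves *exact recovery* if $\hat{\boldsymbol z}=\boldsymbol z$. Throughout the paper,
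$$
K\to\infty,\qquad N\ge K\ln^3K,\qquad RK/N\to\beta\in(0,\infty]. \tag{2}
$$
Thus $\beta$ is the mean number of paths hit by $R$ beams. We write w.h.p. for "with probability tending to one."

The results involve the functions
$$
\psi(u)=-\ln(1-e^{-u}),\qquad
\Lambda(\beta)=\int_0^\beta\psi(u)\,du,\qquad
\Lambda_0(\beta)=\sup_{0<u<\beta}u\,\psi(u).
$$
Integrating $\psi(u)=\sum_{k\ge1}e^{-ku}/k$ gives $\Lambda(\beta)=\pi^2/6-\mathrm{Li}_2(e^{-\beta})$, where $\mathrm{Li}_2(x)=\sum_{k\geq1}x^k/k^2$. The function $u\psi(u)$ increases up to $u=\ln2$ and then decreases, so $\Lambda_0(\beta)=\ln^22$ for $\beta\ge\ln2$. Since $\psi$ is strictly decreasing, $\Lambda_0<\Lambda$.

## III. Review of Existing Solutions

SBG-Code uses $L$ bipartite graphs. Each divides the $N$ left nodes (directions) among $M$ right nodes, and each right node gives two measurements. A right node with exactly one active neighbor is a *singleton*. Its two measurements reveal that neighbor's index and magnitude, and they do not depend on any phase. A graph in which two paths collide has fewer than $K$ nonzero right nodes, again for all phases. Hence the noiseless guarantee of [1] holds unchanged under (1). The cost is quadratic because a single graph must separate all $K$ paths.

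Another option is to record only whether $y_t$ is zero. With uniform phases and no noise, this is Boolean group testing. For $K=\lceil N^\theta\rceil$ and unrestricted tests, its threshold is [12]
$$
\max\Big\{\frac{\theta}{\ln^22},\ \frac{1-\theta}{\ln2}\Big\}K\ln N .
$$
This is at least $2.08\,K\ln K$, and its ratio to $K\ln K$ is unbounded as $\theta\to0$.

Finally, suppose each measurement revealed the first active index in an independent random ordering of $[N]$. Seeing all $K$ paths would then be a coupon collector problem, which takes $(1+o(1))K\ln K$ measurements. We improve on this by making the orderings dependent.

## IV. Proposed Tiered Coding Algorithm

### A. Sparse Encoding

The code has four fixed parameters: a load $B>0$, a length factor $c>0$, a number of tiers $q$, and a voting fraction $\gamma>0$. We may assume $\varepsilon\le a/2$. Set
$$
M=\Big\lceil\frac KB\Big\rceil,\qquad L=q\Big\lfloor\frac{cK\ln K}{qM}\Big\rfloor .
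$$
We use $L=(cB+o(1))\ln K$ graphs with $M$ right nodes each. Every right node gives one measurement, so $T=ML\le cK\ln K$. Also set
$$
\delta=2^{-1/\gamma}N^{-2/(\gamma L)},\quad
Q=\Big\lceil\frac{3(B+B^2)}{\delta}\Big\rceil,\quad
\Gamma=\frac{6(B+1)b}{\varepsilon\delta},\quad
\mu=\sqrt{\frac M{2N}}. \tag{3}
$$

Each left node $n$ draws a class $k_n\in[q]$. For each graph $l$, it also draws a right node $h_l(n)\in[M]$ and an offset $f_l(n)\in[Q]$. All draws are uniform and independent. The *tier* $\tau_l(n)\in[q]$ and the *level* $v_l(n)\in[qQ]$ of $n$ in graph $l$ are given by
$$
\tau_l(n)\equiv k_n+l \pmod q,\qquad v_l(n)=(\tau_l(n)-1)Q+f_l(n).
$$
The row for right node $m$ of graph $l$ is
$$
A_{(l,m),n}=\begin{cases}\mu\,\Gamma^{-v_l(n)}&\text{if }h_l(n)=m,\\ 0&\text{otherwise.}\end{cases} \tag{4}
$$
A lower level means a stronger beam. Every node occupies each tier in exactly $L/q$ graphs. An active node *leads* in graph $l$ if all other active nodes at its right node have strictly larger tiers.

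### B. Phaseless Decoding

A measurement is usually dominated by its active node of lowest level. The scale of the measurement then identifies that level, and its value estimates that node's magnitude.

**Algorithm 1.**

1. For each $n$ and $l$, compute $u_{l,n}=\mu^{-1}\Gamma^{v_l(n)}\,y_{(l,h_l(n))}$. Call this number a *vote* for $n$ if it lies in $[a/2,2b]$.
2. If $n$ has at least $\gamma L$ votes, let $\hat z_n$ be their median. Otherwise set $\hat z_n=0$.
3. (For exact recovery only.) For each $n$ in the estimated support, look for a graph $l$ in which no other node of that support shares its right node. If there is one, set $\hat z_n=u_{l,n}$.

The algorithm takes $\mathcal O(N\ln K)$ arithmetic operations.

### C. Discussions

The following informal calculation explains the constant. A node in tier $i$ leads with probability about $e^{-iB/q}$. Since it visits all tiers equally often, it never leads with probability about
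$$
\prod_{i=1}^q\big(1-e^{-iB/q}\big)^{L/q}\approx\exp\Big(-\frac TK\,\Lambda(B)\Big).
$$
This falls below $1/K$ once $T>K\ln K/\Lambda(B)$. Drawing the tiers independently in each graph would replace the geometric mean of the factors by their arithmetic mean, and would give at best the coupon collector constant.

The offsets have a separate role. They make false votes rare, which removes the dependence of $T$ on $N$.

## V. Theoretical Analysis

### A. Main Results

We first give the guarantee for the proposed code.

**Proposition 1.** *Let $0<B<\beta$ and $c\Lambda(B)>1$. There are $q$ and $\gamma$, depending only on $B$ and $c$, with the following property. Fix any support $S$, and suppose that*
$$
\mathrm{snr}\ge \mathrm{snr}_0:=8B\,\varepsilon^{-2}\,\Gamma^{2qQ}\ln(3/\delta). \tag{5}
$$
*Then w.h.p. over the design and the noise:*

1. *the matrix (4) is admissible;*
2. *every active node leads in some graph;*
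3. *Steps 1 and 2 achieve $\varepsilon$-recovery, simultaneously for all magnitudes in $[a,b]$ and all phases.*

*If also $\sigma=0$ and $cB\psi(B)>1$, then w.h.p. Step 3 achieves exact recovery for all magnitudes and phases.*

*Proof:* See Appendix A.

Our main result shows that no other matrix or decoder does better.

**Theorem 1.** *Assume (2) and fix $\eta\in(0,1)$.*

*(a) For every fixed $\varepsilon>0$, there is an admissible matrix with*
$$
T\le(1+\eta)\frac{K\ln K}{\Lambda(\beta)}
$$
*for which $\varepsilon$-recovery holds w.h.p., for all magnitudes and phases, provided that $\mathrm{snr}\ge\mathrm{snr}_0$. If $\ln N=\mathcal O(\ln K)$, then both $\mathrm{snr}_0$ and the ratio of the largest to the smallest nonzero entry of $\boldsymbol A$ stay bounded as $K\to\infty$.*

*(b) There is $\varepsilon_0=\varepsilon_0(\eta,\beta,a,b)>0$ such that the following holds for every fixed $\varepsilon\in(0,\varepsilon_0]$. Let the phases be uniform, let $\sigma=0$, and let the nonzero magnitudes be independent and uniform on $\{a,a+3\varepsilon\}$. If $\boldsymbol A$ satisfies C1 and*
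$$
T\le(1-\eta)\frac{K\ln K}{\Lambda(\beta)},
$$
*then every decoder achieves $\varepsilon$-recovery with probability $o(1)$, even if it is given $S$.*

*Proof:* See Appendices B–D.

The noiseless criterion in [1] is exact recovery. This has a different threshold.

**Theorem 2.** *Assume (2), let $\sigma=0$, and fix $\eta\in(0,1)$.*

*(a) Some admissible matrix with $T\le(1+\eta)K\ln K/\Lambda_0(\beta)$ gives exact recovery w.h.p., for all magnitudes and phases.*

*(b) Let the phases be uniform, and let the nonzero magnitudes be independent and uniform on $[a,b]$. If $\boldsymbol A$ satisfies C1 and $T\le(1-\eta)K\ln K/\Lambda_0(\beta)$, then every decoder achieves exact recovery with probability $o(1)$, even if it is given $S$.*

*Proof:* See Appendix D.

Both converses are uniform over matrices, so they cover random designs. They also hold with noise, because the circular symmetry of $w_t$ lets one simulate a noisy measurement from a noiseless one.

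### B. Analysis of Sample Complexity

The table gives the two thresholds in units of $K\ln K$.

| $\beta$ | $1/4$ | $1/2$ | $1$ | $2$ | $\infty$ |
|---|---|---|---|---|---|
| Small fixed error, $1/\Lambda(\beta)$ | 1.63 | 1.10 | 0.81 | 0.66 | 0.61 |
| Exact recovery, $1/\Lambda_0(\beta)$ | 2.65 | 2.14 | 2.08 | 2.08 | 2.08 |

With fixed relative phases and unrestricted rows, $4K-2$ generic measurements determine every $K$-sparse vector up to a global phase [4]. Losing the relative phases therefore costs a factor of order $\ln K$.

Exact recovery gains nothing from more than $(\ln 2)N/K$ RF chains, whereas $\varepsilon$-recovery improves with every increase of $\beta$. At $\beta=\infty$, allowing an arbitrarily small fixed error shortens training by the factor $\pi^2/(6\ln^22)\approx3.42$.

These results are asymptotic. The bound (5) is very large and $\varepsilon_0$ is very small. We have optimized neither, and we make no performance claim for a small number of paths.

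## VI. Extension to Cascaded Group Testing

A *cascaded test* is an ordered list of at most $R$ distinct indices. It reports its first element of $S$, or reports that it has none [9], [10].

**Theorem 3.** *Assume (2) and fix $\eta\in(0,1)$. There are at most $(1+\eta)K\ln K/\Lambda(\beta)$ nonadaptive cascaded tests that identify $S$ w.h.p. With at most $(1-\eta)K\ln K/\Lambda(\beta)$ nonadaptive tests, every design and decoder identify $S$ with probability $o(1)$. In particular, the threshold for unrestricted tests is $(6/\pi^2)K\ln K$.*

For worst-case phases, this removes the restriction to small $\varepsilon$ in Theorem 1(b).

**Corollary 1.** *Let $\boldsymbol A$ satisfy C1 with $T\le(1-\eta)K\ln K/\Lambda(\beta)$. Let $\sigma=0$ and $z_n=a$ on $S$. The phases can be chosen, as a function of $S$, so that every decoder identifies $S$ with probability $o(1)$.*

*Proofs:* See Appendix E.

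## VII. Conclusions

We determined the number of phaseless measurements needed for beam alignment when each path has its own phase in each slot. It is $K\ln K/\Lambda(\beta)$ for small fixed error and $K\ln K/\Lambda_0(\beta)$ for exact recovery. Two cases remain open. One is the recovery of the support alone under uniform phases. The other is the intermediate model in which the phases persist for several slots.

## Appendix A: Proof of Proposition 1

**Parameters.** For $\kappa\in(0,1)$, let
$$
\lambda=-\frac1q\sum_{i=1}^q\ln\big(1-e^{-iB/q}+\kappa\big).
$$
Since $\psi$ is decreasing and integrable, $q^{-1}\sum_i\psi(iB/q)\to\Lambda(B)/B$ as $q\to\infty$. We can therefore choose $q$, then $\kappa$, and then $\gamma>0$ so that
$$
cB\big(\lambda-2\gamma\ln(1/\kappa)\big)>1. \tag{6}
$$

**Admissibility.** The weight of each row is binomial with mean $N/M=(B+o(1))N/K=\Omega(\ln^3K)$. By the Chernoff bound, w.h.p. all rows have weight at most $(1+o(1))N/M$. This gives C1 because $B<\beta$. It gives C2 because all entries are at most $\mu$.

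**Every active node leads often.** W.h.p. each class contains $(1+o(1))K/q$ active nodes. Condition on such classes, after which the graphs are independent. An active node in tier $i$ fails to lead with probability
$$
1-(1-1/M)^{(i/q+o(1))K}=1-e^{-iB/q}+o(1).
$$
Let $X_n$ be the number of graphs in which $n$ leads. By Markov's inequality and (6),
$$
\mathbb P(X_n<2\gamma L)\le\kappa^{-2\gamma L}\,\mathbb E\,\kappa^{X_n}
\le e^{-L(\lambda-2\gamma\ln(1/\kappa)-o(1))}=o(1/K).
$$
Hence w.h.p. $X_n\ge2\gamma L$ for all $n\in S$.

**Few graphs are bad.** For any $n\in[N]$, call graph $l$ *bad for $n$* if one of the following occurs at the right node $h_l(n)$:

1. More than $3B/\delta$ nodes of $S\setminus\{n\}$ are attached to it.
2. Two attached nodes of $S\cup\{n\}$ have the same level.
3. The noise has modulus greater than $(\varepsilon/2)\mu\Gamma^{-qQ}$.

The first event has probability at most $\delta/3$ by Markov's inequality. The second has probability at most $(B+B^2)/Q\le\delta/3$ by a union bound over pairs. The third has probability $\exp(-\varepsilon^2\mu^2\Gamma^{-2qQ}/(4\sigma^2))\le\delta/3$ by (5).

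The probability that at least $\gamma L$ graphs are bad for $n$ is thus at most $2^L\delta^{\gamma L}=N^{-2}$. So w.h.p. every $n\in[N]$ has fewer than $\gamma L$ bad graphs. None of the events so far involves the magnitudes or phases.

**Decoding.** Suppose graph $l$ is not bad for $n$, and let $y$ be the measurement at $h_l(n)$. If no active node is attached there, then $u_{l,n}\le\varepsilon/2<a/2$, and there is no vote.

Otherwise there is a unique attached active node $n'$ of lowest level $v$. At most $3B/\delta$ other active nodes are attached, so for all magnitudes and phases,
$$
\big|\mu^{-1}\Gamma^{v}y-z_{n'}\big|\le\frac{3B}{\delta}\cdot\frac b\Gamma+\frac\varepsilon2\le\varepsilon .
$$
In particular, $\mu^{-1}\Gamma^vy\in[a/2,2b]$. If $n=n'$, then $n$ gets a vote within $\varepsilon$ of $z_n$. If $n\ne n'$, then $v_l(n)\ne v$, and $n$ gets no vote because $\Gamma>4b/a$.

An inactive node therefore has fewer than $\gamma L$ votes. An active node has more than $\gamma L$ accurate votes and fewer than $\gamma L$ inaccurate ones, so its median is accurate. This proves $\varepsilon$-recovery.

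**Exact recovery.** An active node is attached to no singleton with probability
$$
\big(1-(1-1/M)^{K-1}\big)^L=K^{-cB\psi(B)+o(1)}.
$$
If $cB\psi(B)>1$, then w.h.p. every active node has a singleton. Since the support is already correct, Step 3 finds one, and it returns $z_n$ when $\sigma=0$. ∎

## Appendix B: Masked Indices

View row $t$ of $\boldsymbol A$ as the list of its nonzero positions in decreasing order of $|A_{t,n}|$, with ties broken by index. We write $t\ni n$ if $n$ is in this list. In that case, $m_t(n)$ denotes the number of elements of $S$ that precede $n$. An index $n$ is *masked* if $m_t(n)\ge1$ for every $t\ni n$.

The next lemma applies to any $T$ ordered lists of length at most $R$. Fix $\eta\in(0,1)$ and $\zeta\in(0,1]$, and put
$$
\ell=\ln K,\quad \nu=\frac\eta{10},\quad s=\lceil K^{\nu/4}\rceil,\quad
C_1=\frac{48}{\eta\Lambda(\beta)},\quad g(m)=\min\{\zeta^2,(m+1)^{-2}\}.
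$$

**Lemma 1.** *(a) Suppose $T\le(1-\eta)K\ell/\Lambda(\beta)$. Then w.h.p. some inactive index is masked, and there is a set $J\subset S$ of $s$ masked indices with the following property. There are pairwise disjoint sets $\mathcal T_n\subset\{t:t\ni n\}$, $n\in J$, such that*
$$
\sum_{t\in\mathcal T_n}g(m_t(n))\le C_1\zeta\ell, \tag{7}
$$
$$
\sum_{t\ni n,\ t\notin\mathcal T_n}m_t(n)^{-2}\le K^{-\nu}\ell^7. \tag{8}
$$

*(b) Suppose $T\le(1-\eta)K\ell/\Lambda_0(\beta)$. Then w.h.p. there is $n\in S$ such that every list containing $n$ also contains another element of $S$.*

*Proof.* We use Harris's inequality [15]: for a random set whose elements are included independently, the probability of an intersection of increasing events is at least the product of their probabilities.

**Step 1: Dilution.** Let $N'=\lfloor K\ell^3\rfloor$ and $p=(K-K^{2/3})/N'\sim\ell^{-3}$. Draw a uniform $N'$-subset $W\subset[N]$. Form $S_0$ by keeping each element of $W$ independently with probability $p$. Obtain $S$ by adding uniformly random indices to $S_0$, or deleting uniformly random ones, until its size is $K$. By symmetry $S$ is uniform, and by Chebyshev's inequality $S_0\subset S$ w.h.p.

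Restrict every list to $W$, and let $R_t$ be the length of the restricted list. If $\beta<\infty$, then $R_t$ is hypergeometric with mean at most $(\beta+o(1))\ell^3$. The Chernoff bound applies to such variables [16], and gives w.h.p.
$$
\max_t\,pR_t\le\beta+o(1). \tag{9}
$$
For $\beta=\infty$, condition (9) is empty. Fix a set $W$ satisfying (9).

Let $\rho=\lceil K^\nu\rceil$. The *head* of a restricted list consists of its first $\min\{\rho,R_t\}$ entries. An entry $n$ outside the head has $r\ge\rho$ predecessors in $W$. By a Chernoff bound for $S_0$, with total failure probability at most $TN'e^{-p\rho/8}=o(1)$, w.h.p. all such entries satisfy
$$
m_t(n)\ge pr/2>0. \tag{10}
$$

**Step 2: Exceptional indices.** Let $\Phi(n)$ be the sum of $r^{-2}$ over the lists in which $n$ lies outside the head. Since $\sum_n\Phi(n)\le2T/\rho$, at most $2T$ indices have $\Phi(n)>1/\rho$.

At most $T$ indices lie in more than $\rho$ heads. Delete these from the heads, and call the resulting lists $\mathcal H_t$. At most $T$ indices come first in some $\mathcal H_t$.

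Let $V$ be $W$ without these three kinds of indices, so that $|V|\ge N'-4T=(1-o(1))N'$. For each undeleted $n$, put $\mathcal T_n=\{t:n\in\mathcal H_t\}$. For $n\in V$, inequality (10) bounds the left side of (8) by $4/(p^2\rho)$. Hence (8) holds for large $K$.

**Step 3: Averaging.** For $n\in V$ and $t\in\mathcal T_n$, let $r_t(n)\ge1$ be the number of predecessors of $n$ in $\mathcal H_t$. Let $m'_t(n)\sim\mathrm{Bin}(r_t(n),p)$ count those in $S_0$. Define
$$
F(n)=\sum_{t\in\mathcal T_n}\psi(p\,r_t(n)),\qquad
G(n)=\sum_{t\in\mathcal T_n}g(m'_t(n)).
$$
Each value of $r_t(n)$ occurs at most once in a list. Since $\psi$ is decreasing, (9) gives
$$
\sum_{n\in V}F(n)\le\sum_t\sum_{r=1}^{R_t}\psi(pr)
\le\frac Tp\big(\Lambda(\beta)+o(1)\big)\le(1-\eta+o(1))N'\ell. \tag{11}
$$

For every $m\geq 0$ we have $\sum_{r\ge0}\mathbb P(\mathrm{Bin}(r,p)=m)=1/p$. Also, $\sum_{m\ge0}g(m)\le\int_0^\infty\min\{\zeta^2,x^{-2}\}\,dx=2\zeta$. Therefore
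$$
\sum_{n\in V}\mathbb E\,G(n)\le\frac{2\zeta T}p\le\frac{3\zeta N'\ell}{\Lambda(\beta)}.
$$

By Markov's inequality, for large $K$, at most $(1-\eta/2)N'$ indices of $V$ have $F(n)>(1-\eta/2)\ell$. At most $\eta N'/8$ have $\mathbb E\,G(n)>C_1\zeta\ell/2$. So at least $\eta N'/4$ indices of $V$ have neither property. Call them *candidates*.

**Step 4: Independent trials.** For a candidate $n$, let $E_n$ be the event that $G(n)\le C_1\zeta\ell$ and that $m'_t(n)\ge1$ for all $t\in\mathcal T_n$. All these conditions are increasing in $S_0$. The first has probability at least $1/2$, and $\mathbb P(m'_t(n)\ge1)\ge1-e^{-pr_t(n)}$. Harris's inequality gives
$$
\mathbb P(E_n)\ge\tfrac12e^{-F(n)}\ge\tfrac12K^{-1+\eta/2}.
$$

For undeleted $n$, let $D(n)=\{n\}\cup\bigcup_{t\in\mathcal T_n}\mathcal H_t$. Then $|D(n)|\le\rho^2$, and $n'\in D(n)$ exactly when $n\in D(n')$. Hence $D(n)$ meets at most $\rho^4$ of the sets $D(n')$. Greedily select at least $\eta N'/(4\rho^4)$ candidates with disjoint sets $D(n)$. Their sets $\mathcal T_n$ are also disjoint.

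The event $E_n$ depends only on $S_0\cap(D(n)\setminus\{n\})$. So the number of selected $n$ for which $E_n$ holds and $n\in S_0$ is a sum of independent indicators. Its mean is at least
$$
\frac{\eta N'}{4\rho^4}\cdot\frac p2\,K^{-1+\eta/2}=\Omega(K^{\nu}).
$$
W.h.p. this number is at least $s$, and we let $J$ consist of $s$ such indices. When $S_0\subset S$ we have $m_t(n)\ge m'_t(n)$. Thus these indices satisfy (7), and by $E_n$ and (10) they are masked.

In the same way, w.h.p. some selected $n\notin S_0$ satisfies $E_n$ and is therefore masked. The first such index is added to $S$ with probability at most $K/(N-K)=o(1)$. This proves (a).

For (b), keep Steps 1 and 2, drop $G$, and redefine
$$
F(n)=\sum_{t\in\mathcal T_n}\psi\big(p(|\mathcal H_t|-1)\big).
$$
A nonempty $\mathcal H_t$ has at most $|\mathcal H_t|-1$ elements in $V$. It therefore contributes at most $(\Lambda_0(\beta)+o(1))/p$ to $\sum_{n\in V}F(n)$, and the final bound in (11) still holds. Let $E_n$ be the event that $\mathcal H_t\setminus\{n\}$ meets $S_0$ for all $t\in\mathcal T_n$. Harris's inequality gives $\mathbb P(E_n)\ge e^{-F(n)}$. Step 4 and (10) now give the required index. ∎

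## Appendix C: Information Leaked by a Dominated Path

For probability measures $P$ and $P'$, let $d_H^2(P,P')=1-\int\sqrt{dP\,dP'}$. The integral is called the *affinity*. We use the following standard facts:

- $d_H$ is a metric and does not increase when the observation is processed.
- $d_H^2$ and the total variation distance $d_{TV}$ are jointly convex.
- Affinities multiply over products, so $d_H^2$ is subadditive.
- $d_H^2\le d_{TV}\le\sqrt2\,d_H$.

**Lemma 2.** *Let $U=\sum_iu_ie^{j\phi_i}$ be a finite sum with $u_i\ge0$, in which at least $m\ge1$ of the $u_i$ are at least $u>0$. Let $P_v$ be the law of $|U+ve^{j\phi}|$, where $\phi$ and all the $\phi_i$ are independent and uniform. Then, for $0<\alpha\le1/2$,*
$$
d_H^2(P_u,P_{(1+\alpha)u})\le C_0\min\{\sqrt\alpha,\ (m+1)^{-2}\},\qquad C_0=128\pi^2 .
$$

*Proof.* Rescale so that $u=1$.

**The bound $\sqrt\alpha$.** Put $r=|U|$. A disc of radius $\tau<1$ contains at most a fraction $\arcsin(\tau)/\pi\le\tau/2$ of any circle of radius at least one. Conditioning on all phases except that of one term with $u_i\geq1$ gives $\mathbb P(r\le\tau)\le\tau/2$. Hence $r>0$ almost surely, and $\mathbb E\,r^{-1/2}\le3/2$.

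Condition on $r$, and map the observation $y$ injectively to $(y^2-r^2-1)/(2r)$. The two laws become those of $X=\cos\phi$ and $(1+\alpha)X+x_0$, where $x_0=(2\alpha+\alpha^2)/(2r)\le2\alpha/r$.

Let $\Delta=\alpha+x_0$. If $\Delta<1$, then on $|x|<1-\Delta$ both densities are at least $1/\big(\pi\sqrt{(1+\Delta)^2-x^2}\big)$. Their total variation distance is therefore at most
$$
1-\frac2\pi\arcsin\frac{1-\Delta}{1+\Delta}=\frac4\pi\arctan\sqrt\Delta\le\frac4\pi\sqrt\Delta .
$$
The last bound is trivial if $\Delta\ge1$. Averaging over $r$ gives
$$
d_H^2(P_1,P_{1+\alpha})\le\frac4\pi\sqrt\alpha\,\big(1+\sqrt2\,\mathbb E\,r^{-1/2}\big)\le4\sqrt\alpha .
$$

**The bound $(m+1)^{-2}$.** We extract independent signs from $U$, as in the Bernoulli part method [17]. Let $\xi$ be an independent uniform sign. We claim that, for each fixed $x\in\mathbb C$ with $|x|\le3/2$,
$$
d_H^2\big(\mathrm{law}(U),\mathrm{law}(U+\xi x)\big)\le32\pi^2(m+1)^{-2}. \tag{12}
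$$
The law of $ve^{j\phi}$ is a mixture of laws of $\xi x$ with $|x|=v$. So (12) gives the same bound on $d_H^2(P_0,P_v)$ for $v\le3/2$, and the triangle inequality then proves the lemma.

To prove (12), form $m_0=\lfloor m/2\rfloor$ disjoint pairs of terms of length at least one. Consider a pair with lengths $u_1\ge u_2\ge1$. On the annulus $\big||y|-u_1\big|<u_2$, its sum has planar density
$$
\frac1{\pi^2\sqrt{4u_1^2u_2^2-(|y|^2-u_1^2-u_2^2)^2}}\ \ge\ \frac1{2\pi^2u_1u_2}.
$$
Let $Z$ be uniform on the thinner annulus $\big||y|-u_1\big|<u_2/4$, which has area $\pi u_1u_2$. Let $\xi'$ be an independent uniform sign. Since $|x|/2\le3u_2/4$, the variable $Z+\xi'x/2$ lies in the wider annulus, and its density is at most $1/(\pi u_1u_2)$. The law of the pair sum is therefore a mixture that gives weight $1/(2\pi)$ to the law of $Z+\xi'x/2$.

Apply this decomposition independently to every pair. We obtain, in distribution,
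$$
U=U_0+\frac x2(\xi_1+\dots+\xi_k),\qquad k\sim\mathrm{Bin}\Big(m_0,\frac1{2\pi}\Big),
$$
where the $\xi_i$ are independent uniform signs given $(U_0,k)$. It remains to compare $\Sigma_k=\xi_1+\dots+\xi_k$ with $\Sigma_k+2\xi$.

These have the laws of $\Sigma_{k+2}$ conditioned on $\xi_{k+1}\xi_{k+2}=-1$ and $+1$, respectively. Their densities with respect to the law of $\Sigma_{k+2}$ are $1-\chi$ and $1+\chi$, where, by exchangeability,
$$
\chi=\mathbb E[\xi_{k+1}\xi_{k+2}\mid\Sigma_{k+2}]=\binom{k+2}2^{-1}\sum_{i<i'\le k+2}\xi_i\xi_{i'} .
$$
The products $\xi_i\xi_{i'}$ are orthonormal. Hence the squared Hellinger distance is
$$
1-\mathbb E\sqrt{1-\chi^2}\le\mathbb E\chi^2=\frac2{(k+1)(k+2)}.
$$
Finally, the identity $\binom{m_0}k\big/\big((k+1)(k+2)\big)=\binom{m_0+2}{k+2}\big/\big((m_0+1)(m_0+2)\big)$ gives
$$
\mathbb E\,\frac2{(k+1)(k+2)}\le\frac{8\pi^2}{(m_0+1)(m_0+2)}\le\frac{32\pi^2}{(m+1)^2}.
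$$
By convexity, this proves (12). ∎

## Appendix D: Proofs of Theorems 1 and 2

**Achievability.** For Theorem 1(a), take $c=(1+\eta)/\Lambda(\beta)$ and choose $B<\beta$ with $c\Lambda(B)>1$. For Theorem 2(a), take $c=(1+\eta)/\Lambda_0(\beta)$ and choose $B<\beta$ with $cB\psi(B)>1$. The latter choice also gives $c\Lambda(B)>1$.

In both cases Proposition 1 applies. Averaging over $S$ shows that some fixed admissible realization succeeds w.h.p. If $\ln N=\mathcal O(\ln K)$, then $\delta$ in (3) is bounded away from zero. Hence $Q$, $\Gamma^{qQ}$ and $\mathrm{snr}_0$ are bounded.

**Proof of Theorem 1(b).** Put $\alpha=3\varepsilon/a$ and $\zeta=\alpha^{1/4}$. Choose $\varepsilon_0$ so that $\varepsilon\le\varepsilon_0$ implies
$$
a+3\varepsilon\le b,\qquad\alpha\le\tfrac12,\qquad C_0\zeta^2\le\tfrac12,\qquad 2C_0C_1\zeta\le\nu/16 .
$$
Fix a support for which Lemma 1(a) holds. Give the decoder $S$, $J$ and all magnitudes outside $J$. For $n\in J$ write $z_n=a+3\varepsilon\omega_n$, so that $\omega$ is uniform on $\{0,1\}^J$. An estimate within $\varepsilon$ of $\boldsymbol z$ determines $\omega$.

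The observations have law $P_\omega=\bigotimes_tP_{t,\omega}$. The arguments of the entries of $\boldsymbol A$ are absorbed into the uniform phases. In row $t$, each active predecessor of $n$ contributes a term of length at least $a|A_{t,n}|$. By Lemma 2, changing only the bit $\omega_n$ changes $P_{t,\omega}$ by at most $C_0\,g(m_t(n))$ in $d_H^2$, whatever the other bits are. Rows that do not contain $n$ are unchanged.

We now decouple the bits. Let $\omega^t$ keep the bit $\omega_n$ if $t\in\mathcal T_n$, and set all other bits to zero. Put $\tilde P_\omega=\bigotimes_tP_{t,\omega^t}$. Subadditivity, the triangle inequality, Cauchy–Schwarz and (8) give
$$
d_H^2(P_\omega,\tilde P_\omega)
\le\sum_t\Big(\sum_{n\in J:\ t\ni n,\ t\notin\mathcal T_n}\frac{\sqrt{C_0}}{m_t(n)}\Big)^2
\le C_0\,s^2K^{-\nu}\ell^7=o(1).
$$
This holds uniformly in $\omega$. Replacing $P_\omega$ by $\tilde P_\omega$ thus changes the success probability of any decoder by $o(1)$.

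Under $\tilde P_\omega$, the rows in $\mathcal T_n$ depend only on $\omega_n$, and the rows in none of these sets depend on no bit. The posterior of $\omega$ is therefore a product, and the optimal success probability is the product of those for the single bits.

By (7) and the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$, the two laws $P$ and $P'$ of the block $\mathcal T_n$ have affinity at least
$$
\prod_{t\in\mathcal T_n}\big(1-C_0\,g(m_t(n))\big)\ge e^{-2C_0C_1\zeta\ell}\ge K^{-\nu/16}.
$$
By Cauchy–Schwarz, the optimal error probability for this bit is
$$
\frac12\int\min(dP,dP')\ge\frac14\Big(\int\sqrt{dP\,dP'}\Big)^2\ge\frac14K^{-\nu/8}.
$$
All $s\ge K^{\nu/4}$ bits are therefore correct with probability at most $\exp(-K^{\nu/8}/4)+o(1)=o(1)$. ∎

**Proof of Theorem 2(b).** Fix a support for which Lemma 1(b) gives an index $n$. Give the decoder $S$ and all magnitudes other than $z_n$. The rows that do not contain $n$ then carry no information about $z_n$.

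In a row containing $n$, at least one other path is present, so the sum of the other paths has modulus $r>0$ almost surely. Given $r$ and $z_n$, the variable $y_t^2$ has the law of $r^2+v^2+2rv\cos\phi$, where $v=|A_{t,n}|z_n>0$. Thus $y_t$ has a density given $z_n$.

The rows are conditionally independent and $z_n$ has a density, so $(z_n,(y_t)_{t\ni n})$ has a joint density. The graph of a measurable estimator has Lebesgue measure zero. Hence $\hat z_n=z_n$ with probability zero. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** For achievability, use the code from Theorem 1(a), and list the neighbors of each right node in increasing order of tier. By Proposition 1, w.h.p. every active index leads in some graph and is therefore reported.

For the converse, let $\mathcal M$ be the set of masked indices. An index is masked exactly when the reported index precedes it in every list that contains it. Thus the outcomes determine $\mathcal M$. The reported indices form the set $S\setminus\mathcal M$, so the outcomes also determine $k=|S\cap\mathcal M|$.

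The reported indices together with any $k$ elements of $\mathcal M$ produce the same outcomes. Since the posterior is uniform over the consistent supports, the conditional success probability is at most $1/\binom{|\mathcal M|}k$. By Lemma 1(a), w.h.p. $s\le k<|\mathcal M|$, and then this bound is at most $1/s=o(1)$. ∎

**Proof of Corollary 1.** Suppose $0\le u'\le|x|$. As $\phi$ varies, $|x+u'e^{j\phi}|$ ranges over $[\,|x|-u',|x|+u'\,]$, so some phase makes it equal to $|x|$.

In each row, add the active terms in the order of Appendix B, and choose each new phase so that the modulus of the sum does not change. Then $y_t=a|A_{t,n}|$, where $n$ is the first active index in the list, and $y_t=0$ if there is none. The observations are now a function of the outcomes of $T$ cascaded tests, and Theorem 3 applies. ∎
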